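# When Learning Destroys Feasibility in Adaptive Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive tube Model Predictive Control (MPC) schemes that recompute their Farkas multipliers as the parameter set shrinks, as does the STT-MPC algorithm of Tranos and Proutiere. We ask whether knowing more about the system can only enlarge the set of feasible plans. This holds for all systems if and only if the polytope shaping the tube is *monotypic*, which is automatic in the plane and restrictive in higher dimensions. For every other simple polytope, there is a system whose initial problem is feasible, while the problems of the oracle and of every well-informed learner are infeasible at every state. Other multipliers cannot remove the effect for free. In dimension $d$, the best monotone choice inflates the certified contraction factor by $\Theta(\sqrt d)$ in the worst case over symmetric shapes, and by an unbounded factor without symmetry. Finally, we give a lifted quadratic program that is monotone, recursively feasible, and recovers the plans of the oracle at the rate of learning. A three-dimensional example can be checked by hand.

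## 1. Introduction

Controlling an unknown linear system under constraints requires both learning and caution. Work on adaptive MPC has concentrated on keeping the online optimization problem feasible while the model is refined (Lorenzen et al., 2019; Lu & Cannon, 2019; Lu et al., 2021). Work on online learning has concentrated on the regret against an oracle that knows the system (Li et al., 2021; Schiffer & Janson, 2025; Hutchinson et al., 2026). Tranos & Proutiere (2023) connect the two through STT-MPC, an algorithm introduced by Tranos et al. (2023).

STT-MPC encloses the predicted states in polytopes with fixed facet normals. Following Fleming et al. (2015), it certifies the inclusions between them with multipliers computed by linear programming, and it recomputes these multipliers after each update of the parameter set. Fixed multipliers are known to be conservative (Kouvaritakis & Cannon, 2016). They can be avoided by using homothetic cross sections (Lorenzen et al., 2019; Köhler et al., 2019) or cross sections with a prescribed vertex configuration (Lu et al., 2021; Villanueva et al., 2024). It is also known that changing the gain or the tube geometry online calls for a backup mechanism (Dey & Bhasin, 2026).

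In STT-MPC the gain and the normals never change, and the uncertainty only decreases. One therefore expects each update to enlarge the feasible set, and the oracle to be the least constrained controller of all. The first property underlies recursive feasibility, and the second makes the oracle a sensible benchmark. We know of no work that asks when they hold.

In this work, we answer this question.

- Both properties hold for all systems exactly when the tube shape is monotypic in the sense of McMullen et al. (1974) (Theorem 4.1). Thus the recursive feasibility statement in Theorem 3.4(i) of Tranos & Proutiere (2023) is true in the plane, where their experiment takes place, and false in dimension three.
- We determine the worst-case cost of restoring monotonicity with one multiplier matrix per vertex of the parameter set, even when the choice may depend on all past sets (Theorem 4.3).
- We avoid this cost by adding polynomially many variables to the quadratic program (Theorem 4.4).

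**Notation.** Vector inequalities and maxima are componentwise, $[a]_i$ is the $i$-th entry of $a$, and $e_i$ is the $i$-th unit vector. For $h\ge0$ we write $|h|=\mathbf 1^\top h$. The Minkowski sum is denoted by $\oplus$.

## 2. Problem Setting

The system and the applied input are
$$
x_{t+1}=A(\theta^\star)x_t+B(\theta^\star)u_t+w_t,\qquad u_t=Kx_t+v_{0|t}+\zeta_t .
$$
Here $x_t\in\mathbb R^d$, the matrices $A$ and $B$ are affine in $\theta$, the term $v_{0|t}$ is chosen by the MPC, and $\zeta_t$ is an excitation signal. Let $\Phi(\theta)=A(\theta)+B(\theta)K$.

**Assumption 2.1 (Disturbance and constraints).** The $w_t$ are i.i.d., zero-mean and isotropic. They are supported in a ball around the origin that lies in a known polytope $\mathcal W$. The constraint set $\mathcal C=\{(x,u):Fx+Gu\le\mathbf 1\}$ is compact.

**Assumption 2.2 (Learning).** The parameter $\theta^\star$ lies in the interior of a known polytope $\Theta_0$. The polytopes $\Theta_0\supseteq\Theta_1\supseteq\cdots$ contain $\theta^\star$, and their diameters tend to zero.

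**Assumption 2.3 (Excitation).** There are numbers $\sigma_t\downarrow0$ and fixed polytopes $\mathcal Z,\mathcal Z'$ containing the origin such that $\zeta_t\in\sigma_t\mathcal Z$ and
$$
w_t+B(\theta^\star)\zeta_t\in\mathcal W_t:=\mathcal W\oplus\sigma_t\max_{\theta\in\Theta_t}\|B(\theta)\|\,\mathcal Z'.
$$

The last two assumptions describe STT-MPC on its good event, with its outer approximations of balls taken to be scaled copies of fixed polytopes. We use nothing else about the estimator.

The tube is shaped by a matrix $T$ with rows $n_1^\top,\dots,n_q^\top$. Put $X(\alpha)=\{x:Tx\le\alpha\}$, and call $\mathcal X=X(\mathbf 1)$ the *template*. Define
$$
\gamma(c)=\max_{x\in\mathcal X}c^\top x,\qquad \lambda(\Theta)=\max_{\theta\in\Theta}\max_i\gamma(\Phi(\theta)^\top n_i).
$$

**Assumption 2.4 (Contractive template).** The template is bounded, no row of $T$ is redundant, and $\lambda(\Theta_0)<1$.

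Except in Section 4.2, the template is also *simple*: each vertex lies on exactly $d$ facets. This generic condition makes the multipliers of STT-MPC unique. For a fixed template, an *instance* is a horizon $N\ge1$ together with any data satisfying these assumptions.

## 3. Model Predictive Control

### 3.1 Multipliers

A *multiplier* of $c\in\mathbb R^d$ is a vector $h\ge0$ with $T^\top h=c$. It certifies that $c^\top x\le h^\top\alpha$ on $X(\alpha)$. STT-MPC uses
$$
h(c)=\arg\min\{|h|:h\ge0,\ T^\top h=c\}.
$$
By duality, $|h(c)|=\gamma(c)$. Any minimizer is supported on the rows that are active at a given vertex of $\mathcal X$ maximizing $c^\top x$, and these rows are independent. Hence $h(c)$ is unique, linear on each normal cone of $\mathcal X$, and continuous. In particular, $h(n_i)=e_i$.

Let $H(\theta)$ be the matrix with rows $h(\Phi(\theta)^\top n_i)^\top$. Its row sums are at most $\lambda(\Theta_0)$ for $\theta\in\Theta_0$. Let $H_c$ be obtained by applying $h$ to the rows of $F+GK$.

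For a nonempty compact set $Z$, put $\alpha(Z)=\max_{x\in Z}Tx$. We call vectors of this form *tight*. The margins are $\bar w_t=\alpha(\mathcal W_t)$ and $\bar\zeta_t=\max_{\zeta\in\sigma_t\mathcal Z}G\zeta$.

### 3.2 The tube MPC problem

A *plan* is a pair $(x,\boldsymbol v)$ with $\boldsymbol v=(v_0,\dots,v_{N-1})$. We set $v_N=0$ and $\alpha_{N+1}=\alpha_N$, so that the terminal conditions are the case $k=N$ below.

Let $\mathcal F_t$ be the set of plans for which there are $\alpha_0,\dots,\alpha_N$ satisfying, for $0\le k\le N$ and every vertex $\theta$ of $\Theta_t$,
$$Tx\le\alpha_0,\tag{1}$$
$$H(\theta)\alpha_k+TB(\theta)v_k+\bar w_t\le\alpha_{k+1},\tag{2}$$
$$H_c\alpha_k+Gv_k+\bar\zeta_t\le\mathbf 1.\tag{3}$$
At time $t$, STT-MPC minimizes a convex quadratic function of $\boldsymbol v$ subject to $(x_t,\boldsymbol v)\in\mathcal F_t$.

These inequalities imply, for all $k$,
$$
\begin{aligned}
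&x\in X(\alpha_0),\\
&\Phi(\theta)X(\alpha_k)\oplus\{B(\theta)v_k\}\oplus\mathcal W_t\subseteq X(\alpha_{k+1})&&\text{for all }\theta\in\Theta_t,\\
&(F+GK)y+Gv_k+\bar\zeta_t\le\mathbf 1&&\text{for all }y\in X(\alpha_k).
\end{aligned}\tag{4}
$$
Let $\mathcal E_t\supseteq\mathcal F_t$ be the set of plans for which the exact conditions (4) can be met. The oracle's sets $\mathcal F_\star$ and $\mathcal E_\star$ are defined in the same way, with parameter set $\{\theta^\star\}$, margin $\bar w_\star=\alpha(\mathcal W)$ and no excitation.

Call a set of plans *invariant at time $t$* if each of its elements satisfies $(F+GK)x+Gv_0+\bar\zeta_t\le\mathbf 1$, and the shifted plan
$$
\big(\Phi(\theta^\star)x+B(\theta^\star)v_0+w,\ (v_1,\dots,v_{N-1},0)\big)
$$
belongs to the set for all $w\in\mathcal W_t$. The offsets $(\alpha_1,\dots,\alpha_N,\alpha_N)$ show that $\mathcal F_t$ is invariant at time $t$. Recursive feasibility therefore follows whenever $\mathcal F_t\subseteq\mathcal F_{t+1}$ for all $t$.

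## 4. Feasibility Analysis

### 4.1 The templates for which learning is harmless

A set $I$ of row indices is *primitive* if the vectors $n_i$, $i\in I$, are linearly independent and their conic hull contains no other row. A simple template is *monotypic* if, for every primitive $I$, the facets indexed by $I$ have a common point.

This class was introduced by McMullen et al. (1974). It consists of the polytopes whose normal fan is determined by their facet normals. The definition shows that it contains simplices and polygons and is closed under products. The only centrally symmetric members are products of polygons and segments (McMullen et al., 1974), though our proofs do not use this fact.

**Theorem 4.1.** *For a simple template, the following are equivalent.*

*(a) The template is monotypic.*

*(b) In every instance, $\mathcal F_t=\mathcal E_t$ for all $t$, and $\mathcal F_\star=\mathcal E_\star$.*

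*(c) In every instance, $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots\subseteq\mathcal F_\star$.*

*(d) In every instance, if the MPC problem is feasible at time $0$, then it is feasible at all times.*

*Suppose that the template is not monotypic, and let $M\ge1$. Then there are a system, a prior $\Theta_0$ and a set $\mathcal C$ such that the following holds for every horizon and every sequence $(\Theta_t)$ as in Assumption 2.2. The initial problem is feasible at $x_0=0$, but $\mathcal F_\star=\emptyset$ and $\mathcal F_t=\emptyset$ for all large $t$. These sets remain empty when $\mathcal C$ is replaced by $M\mathcal C$.*

The positive part rests on the following lemma, which expresses the defining property of monotypic polytopes in terms of multipliers.

**Lemma 4.2.** *If the template is monotypic and $\alpha$ is tight, then $h(c)^\top\alpha=\max_{x\in X(\alpha)}c^\top x$ for every $c$.*

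*Proof.* Fix $\varepsilon>0$. Among the multipliers of $c$, let $a$ be a basic minimizer of $a^\top(\alpha+\varepsilon\mathbf 1)$. Its support $I$ indexes independent rows.

Suppose that $n_k=T^\top b$ for some $k\notin I$ and some $b\ge0$ supported on $I$. Tightness gives $[\alpha]_k\le b^\top\alpha$, and the uniqueness of $h(n_k)=e_k$ gives $|b|>1$. For small $s>0$, the vector $a+s(e_k-b)$ is then a strictly better multiplier, a contradiction. So $I$ is primitive.

By monotypy, some $x\in\mathcal X$ has $n_i^\top x=1$ for all $i\in I$. Then $|a|=c^\top x\le\gamma(c)$, so $a=h(c)$. Letting $\varepsilon\to0$ shows that $h(c)$ minimizes $h^\top\alpha$ among the multipliers of $c$. The claim follows by duality. $\square$

*Proof of Theorem 4.1.* Assume (a), and take a solution of (4). Its cross sections are nonempty, so we may replace each $\alpha_k$ by the tight vector $\alpha(X(\alpha_k))$ without changing them. By Lemma 4.2, row $i$ of the left side of (2) is the maximum of $n_i^\top y$ over a subset of $X(\alpha_{k+1})$. It is therefore at most $[\alpha_{k+1}]_i$. The lemma gives (3) in the same way, and the argument also applies to the oracle. This proves (b).

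Conditions (4) weaken as the parameter set and the margins shrink, so (b) implies (c). By invariance, (c) implies (d). It remains to prove the last assertion, which also shows that (d) implies (a).

*Step 1: a set on which the multiplier is not exact.* Let $I$ be a primitive set whose facets have no common point, and let $c^\star$ be the average of the $n_i$, $i\in I$. Then $\gamma(c^\star)<1$. The only multiplier of $c^\star$ supported on $I$ has sum $1$, so $h(c^\star)$ has a positive entry outside $I$. Put
$$
Z=\{x\in\mathcal X:n_i^\top x\le0\text{ for all }i\in I\},\qquad\beta=\alpha(Z).
$$
We have $0\le\beta\le\mathbf 1$ and $[\beta]_i=0$ for $i\in I$. For $k\notin I$, the row $n_k$ lies outside the cone generated by $I$, so Farkas' lemma gives $[\beta]_k>0$. Hence
$$
\kappa:=h(c^\star)^\top\beta\in(0,1).
$$

*Step 2: the system.* Choose $p$ with $n_i^\top p=1$ for all $i\in I$. Take $K=0$, let $\theta$ list all entries of $(A,B)$, and define
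$$
\Theta'=\big\{(\varrho\,pc^\top,0):c\in\operatorname{conv}\{n_j:j\in I\}\big\},\qquad\theta^\star=(\varrho\,pc^{\star\top},0).
$$
Here $\varrho\in(0,1/2]$ is small enough that $\lambda(\Theta')\le1/2$.

Fix $0<\eta<\varrho\kappa/(12M)$. Let $\mathcal W=Z\oplus\eta\mathcal X$, so that $\bar w_\star=\beta+\eta\mathbf 1$. Let $w_t$ be uniform on a small ball around the origin. Define $\alpha^\circ$ to be $3\eta$ on $I$ and $5$ elsewhere. The constraints are $Tx\le2\alpha^\circ$, together with an input box large enough that $\bar\zeta_0<\mathbf 1$.

*Step 3: the initial problem is feasible.* Consider the vertex $\theta$ of $\Theta'$ with $c=n_j$. For $i\in I$, row $i$ of $H(\theta)$ is $\varrho e_j^\top$. Therefore
$$
[H(\theta)\alpha^\circ+\bar w_\star]_i\le
\begin{cases}3\eta/2+\eta<3\eta,&i\in I,\\ 5/2+2<5,&i\notin I.\end{cases}
$$
Let $\Theta_0$ be the sum of $\Theta'$ and a small cube centered at the origin. Its vertices are close to vertices of $\Theta'$. Also, $\bar w_0$ is close to $\bar w_\star$, because $B$ is small on $\Theta_0$. By continuity, $\lambda(\Theta_0)<1$ and the strict inequalities persist. Thus $x=0$, $\boldsymbol v=0$ and $\alpha_k\equiv\alpha^\circ$ solve (1)–(3) at time $0$.

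*Step 4: informed problems are infeasible.* For any vertex $\theta$ of the current parameter set, the terminal case of (2) gives $\alpha_N\ge H(\theta)\alpha_N+\beta$. The matrix $H(\theta)$ is nonnegative with row sums below $1$, so iteration yields
$$
\alpha_N\ge\sum_{k\ge0}H(\theta)^k\beta\ge H(\theta)\beta.
$$
For $i\in I$ we have $[H(\theta^\star)\beta]_i=\varrho\kappa$. If $\theta$ is close enough to $\theta^\star$, then $[\alpha_N]_i\ge\varrho\kappa/2>6M\eta$. But (3), written for $M\mathcal C$, requires $[\alpha_N]_i\le6M\eta$. $\square$

The choice $B(\theta^\star)=0$ is inessential, since the proof applies to every true parameter near $\theta^\star$. In these instances, STT-MPC can still fall back on an earlier feasible problem. However, it must then use outdated estimates forever, and the oracle in the definition of its regret does not exist.

### 4.2 The price of monotone multipliers

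We next ask whether other multipliers would do better. A *rule* receives nested nonempty polytopes $\Theta_0\supseteq\Theta_1\supseteq\cdots$ one at a time, with $\lambda(\Theta_0)<1$. Singletons are allowed. At time $t$ it returns, for each vertex $\theta^{(j)}$ of $\Theta_t$, one matrix $H_t^{(j)}\ge0$ with $H_t^{(j)}T=T\Phi(\theta^{(j)})$. It may use all the sets seen so far, but it does not see the current plan.

A rule is *monotone* if learning never enlarges the certified image of a cross section:
$$
\max_jH_{t+1}^{(j)}\alpha\le\max_jH_t^{(j)}\alpha\qquad\text{for all tight }\alpha.\tag{5}
$$
Its *price* is the least $C$ such that the row sums of $H_t^{(j)}$ are always at most $C\lambda(\Theta_t)$. The rule of STT-MPC minimizes these sums and has price $1$.

**Theorem 4.3.**

*(i) Every template with $\mathcal X=-\mathcal X$ has a monotone rule of price at most $\sqrt d$. Under this rule, every solution of (1)–(3) remains a solution at later times.*

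*(ii) For every $d\ge4$, there is such a template with at most $3d$ rows on which every monotone rule has price greater than $\sqrt d/4$.*

*(iii) For every $L\ge2$, there is a template in $\mathbb R^3$ with five rows on which every monotone rule has price at least $2L/5$.*

*Proof.* (i) We build the multipliers from a linear map; compare the parameter-affine multipliers of Lu & Cannon (2019). Write $T=\begin{bmatrix}S\\-S\end{bmatrix}$. By the theorem of Kadec & Snobar (1971), every $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$. Apply this to the range of $S$ in $\ell_\infty^{q/2}$, and write the projection as $S\Lambda$. Then $\Lambda S$ is the identity, and $\Lambda$ maps the unit cube into $\sqrt d\,\mathcal X$.

For $c\in\mathbb R^d$, let $g=\Lambda^\top c$. Its positive and negative parts form a multiplier $\tilde h(c)=(g_+,g_-)$ of $c$, and
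$$
|\tilde h(c)|=\|g\|_1=\max_{\|y\|_\infty\le1}c^\top\Lambda y\le\sqrt d\,\gamma(c).
$$
If $\alpha=(\alpha^+,\alpha^-)$ and $X(\alpha)\ne\emptyset$, then $\alpha^++\alpha^-\ge0$. Consequently,
$$
\tilde h(c)^\top\alpha=\sum_k\max\big([g]_k[\alpha^+]_k,\,-[g]_k[\alpha^-]_k\big)
$$
is convex in $c$. With $\tilde h$ in place of $h$, the left side of (2) is thus convex in $\theta$. Its maximum over the vertices is its maximum over the whole parameter set, which proves both monotonicity claims.

(ii) Let $D$ be a power of two with $d/4<D\le d/2$. Let $f_1,\dots,f_D$ be an orthonormal basis of $\mathbb R^D$ with entries $\pm D^{-1/2}$, given by a Hadamard matrix. In $\mathbb R^D\times\mathbb R^D\times\mathbb R^{d-2D}$, take the rows
$$
(\pm e_i,0,0),\qquad(\pm f_l,\pm e_l,0),\qquad(0,0,\pm e_k),
$$
with all combinations of signs. No row is redundant: these rows are the only active ones at $(\pm e_i,0,0)$, $\frac12(\pm f_l,\pm e_l,0)$ and $(0,0,\pm e_k)$, respectively. Let $\mu_l(h)$ be the total weight that $h$ puts on the four rows involving $f_l$.

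Let $p=(e_1,0,0)$, fix $\varrho\in(0,1)$, and consider the closed-loop matrices $\varrho\,p\,(c,0,0)^\top$ with parameter $c\in\mathbb R^D$. Take $\Theta_0=\{\|c\|_1\le1\}$, so that $\lambda(\Theta_0)=\varrho$. Let $\Theta_1$ consist of one of the $2D$ points $c=\pm f_l/\sqrt D$. Then $\Theta_1\subset\Theta_0$ and $\lambda(\Theta_1)\le\varrho/\sqrt D$.

Fix a monotone rule of price $C$. Consider the row of its matrices that corresponds to the normal $p$, divided by $\varrho$. At the vertices $\pm e_i$ of $\Theta_0$ this gives multipliers $h^{i,\pm}$ with $|h^{i,\pm}|\le C$. At $\Theta_1$ it gives a multiplier $g$ of $(c,0,0)$ with $|g|\le C/\sqrt D$.

Write $c=D^{-1}\sum_i\epsilon_ie_i$ with signs $\epsilon_i$, and define $y$ by $\epsilon_i[y]_i=C-\mu_l(h^{i,\epsilon_i})$. Let $\alpha$ be the tight vector of the segment $\{(y,se_l,0):|s|\le1\}$. Every multiplier $h$ of a vector $(c',0,0)$ satisfies
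$$
h^\top\alpha=c'^\top y+\mu_l(h).
$$
For $h^{i,\epsilon_i}$ this equals $C$, and for $h^{i,-\epsilon_i}$ it is at most $C$. So (5) gives $g^\top\alpha\le C$, that is,
$$
\mu_l(g)\le\frac1D\sum_i\mu_l(h^{i,\epsilon_i}).
$$
The $h^{i,\pm}$ were chosen before $\Theta_1$ was revealed. Summed over the $2D$ choices of $\Theta_1$, the right side is at most $D^{-1}\sum_{i,\pm}|h^{i,\pm}|\le2C$. For one choice, therefore, $\mu_l(g)\le C/D$.

For that choice, take the inner product of $T^\top g=(c,0,0)$ with $(\sqrt D\,c,0,0)$. We obtain
$$
\frac1{\sqrt D}\le\mu_l(g)+\frac{|g|}{\sqrt D}\le\frac{2C}D.
$$
Hence $C\ge\sqrt D/2>\sqrt d/4$.

(iii) Take the rows $e_1$, $e_2$, $(L,L,1)$, $(L,L,-1)$ and $-(1,1,0)/L$, in this order. Consider the matrices $\varrho\,pc^\top$ with $p=(1,1,0)/(2L)$. Let $\Theta_0$ be the segment $c\in[e_1,e_2]$, and let $\Theta_1$ consist of its midpoint $c^\star$. For $j=1,2$ we have
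$$
\gamma(e_j)=1,\quad\gamma(-e_j)=L+1,\quad\gamma(c^\star)=\frac1{2L},\quad\gamma(-c^\star)=\frac L2.
$$
It follows that $\lambda(\Theta_0)=\varrho$ and $\lambda(\Theta_1)=\varrho/(2L)$.

For a monotone rule of price $C$, the third rows divided by $\varrho$ give multipliers $h^j$ of $e_j$ and $g$ of $c^\star$, with $|h^j|\le C$ and $|g|\le C/(2L)$. Put $\mu(h)=[h]_3+[h]_4$. The second coordinate of $T^\top h^1=e_1$ gives $L\mu(h^1)\le[h^1]_5/L$. Thus $\mu(h^1)\le C/L^2$, and the same holds for $h^2$.

Applying (5) to the segment $[-e_3,e_3]$ gives $\mu(g)\le C/L^2$. The first two coordinates of $T^\top g=c^\star$ then force $[g]_1,[g]_2\ge1/2-C/L$. Hence $1-2C/L\le C/(2L)$, which is the claim. $\square$

### 4.3 A monotone formulation

Theorem 4.3 concerns formulations with one fixed inequality per facet and vertex. We now let *each facet* of the next cross section choose its own homothetic cover of the current one.

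Introduce variables $z_{k,i}\in\mathbb R^d$ and $s_{k,i}\ge0$. Replace (2) by the following inequalities, for all $k$, all $i$ and every vertex $\theta$ of $\Theta_t$:
$$\alpha_k\le Tz_{k,i}+s_{k,i}\mathbf 1,\tag{6}$$
$$n_i^\top\Phi(\theta)z_{k,i}+s_{k,i}\,\gamma(\Phi(\theta)^\top n_i)+n_i^\top B(\theta)v_k+[\bar w_t]_i\le[\alpha_{k+1}]_i.\tag{7}$$
Let $\mathcal L_t$ be the set of plans for which (1), (3), (6) and (7) can be satisfied.

These constraints are linear and use $(N+1)q(d+1)$ additional variables. The coefficients $\gamma(\cdot)$ are the values of the linear programs that STT-MPC already solves. The vertices of the template are not needed.

**Theorem 4.4.** *For every simple template and every instance, the following hold.*

*(i) We have $\mathcal L_t\subseteq\mathcal L_{t+1}\subseteq\mathcal F_\star$. Moreover, $\mathcal L_t$ contains every plan satisfying (4) with homothetic cross sections $z_k+s_k\mathcal X$, so the contraction factor is not inflated.*

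*(ii) Suppose that some $\alpha^\circ$ satisfies $H(\theta^\star)\alpha^\circ+\bar w_\star<\alpha^\circ$ and $H_c\alpha^\circ<\mathbf 1$. Put $\eta_t=\operatorname{diam}\Theta_t+\sigma_t$. There is a constant $C$, independent of $t$, such that*
$$
(1-C\eta_t)\,\mathcal F_\star\subseteq\mathcal L_t\qquad\text{whenever }C\eta_t\le1.
$$

*(iii) Minimizing the MPC cost over $\operatorname{conv}(\mathcal F_0\cup\mathcal L_t)$ is a single quadratic program. If STT-MPC is feasible at time $0$, then the resulting controller is feasible at all times and keeps $(x_t,u_t)\in\mathcal C$.*

*Proof.* (i) Since $s_{k,i}\ge0$, the left side of (7) is convex in $\theta$. So (7) holds on all of $\Theta_t$, and the same variables remain feasible at time $t+1$.

In particular, (7) holds at $\theta^\star$. For $c=\Phi(\theta^\star)^\top n_i$, multiplying (6) by $h(c)^\top$ gives
$$
h(c)^\top\alpha_k\le c^\top z_{k,i}+s_{k,i}\gamma(c).
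$$
This yields the oracle's version of (2), so $\mathcal L_t\subseteq\mathcal F_\star$.

For a homothetic tube, take $\alpha_k=Tz_k+s_k\mathbf 1$ and $(z_{k,i},s_{k,i})=(z_k,s_k)$. Then (7) and (3) are exactly the last two conditions in (4).

(ii) Take a plan in $\mathcal F_\star$ with offsets $\alpha_k$. By (4) and the compactness of $\mathcal C$, the plan is uniformly bounded and the offsets are uniformly bounded below. Choose $R_0$, independently of the plan, such that
$$
Tx\le R_0\mathbf 1,\qquad\lambda(\Theta_0)R_0\mathbf 1+TB(\theta^\star)v_k+\bar w_\star\le R_0\mathbf 1 .
$$
Replacing $\alpha_k$ by $\min(\alpha_k,R_0\mathbf 1)$ preserves (1)–(3). We may thus assume that the offsets are uniformly bounded.

Iterating the inequality for $\alpha^\circ$ shows that $\alpha^\circ\ge0$. For $\tau\in[0,1]$, the plan $(1-\tau)(x,\boldsymbol v)$ with offsets $\alpha'_k=(1-\tau)\alpha_k+\tau\alpha^\circ$ therefore satisfies (1). It satisfies the oracle's inequalities (2) and (3) with slack at least $\tau\delta_0$, for a constant $\delta_0>0$.

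Fix $k$ and $i$, and put $c=\Phi(\theta^\star)^\top n_i$. Let $\xi$ be a vertex of $\mathcal X$ with $c^\top\xi=\gamma(c)$, and let $J$ be its set of $d$ active rows. Let $y$ solve $n_j^\top y=[\alpha'_k]_j$ for $j\in J$. For $z=y-s\xi$,
$$
Tz+s\mathbf 1=Ty+s(\mathbf 1-T\xi).
$$
This vector equals $\alpha'_k$ on $J$. Off $J$ the entries of $\mathbf 1-T\xi$ are positive, so (6) holds for some uniformly bounded $s\ge0$. Since $h(c)$ is supported on $J$,
$$
c^\top z+s\gamma(c)=c^\top y=h(c)^\top\alpha'_k .
$$
With this choice, (7) at $\theta^\star$ is the oracle's inequality, up to the excitation margin. The variables are uniformly bounded and $\gamma$ is Lipschitz. Passing to the vertices of $\Theta_t$ and to the margins of time $t$ therefore changes (7) and (3) by at most $C'\eta_t$. It suffices to take $\tau=C'\eta_t/\delta_0$.

(iii) Inequality (6) implies $X(\alpha_k)\subseteq z_{k,i}+s_{k,i}\mathcal X$. Hence the constraints defining $\mathcal L_t$ imply (4), and shifting all variables shows that $\mathcal L_t$ is invariant at time $t$. So is $\mathcal F_0$, because the margins decrease.

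For fixed $w$ the shift is an affine map of the plan, so the convex hull is invariant too. This is the usual argument for interpolation in MPC (Bacic et al., 2003). By (i), the hulls increase with $t$, which gives recursive feasibility and constraint satisfaction.

To represent the hull we use the construction of Balas (1985). Write the plan as a sum of two plans. Impose the constraints of $\mathcal F_0$ on the first with their constant terms multiplied by $\tau\in[0,1]$, and those of $\mathcal L_t$ on the second with weight $1-\tau$. If a weight is zero, the corresponding nominal trajectory satisfies $Fx_k+Gu_k\le0$. That plan then vanishes, because $\mathcal C$ is compact. The representation is therefore exact, even when $\mathcal L_t$ is empty. $\square$

## 5. Numerical Example

All values in this section are exact. Let $K=0$, $\mathcal W=[-1,1]^3$, and
$$
A(\theta)=\frac1{10}\begin{bmatrix}0&0&0\\0&0&0\\\theta&1-\theta&0\end{bmatrix},\quad
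B=\begin{bmatrix}1\\-1\\1\end{bmatrix},\quad
T=\begin{bmatrix}1&0&0\\0&1&0\\1&1&4\\1&1&-4\\-1&-1&0\end{bmatrix}.
$$
Take $\Theta_0=[0,1]$, $\theta^\star=1/2$ and $x_0=0$, with $w_t$ uniform on the unit ball. The constraints are $Tx\le r\mathbf 1$ and $|u|\le1$.

The template is simple, with vertices $(1,0,0)$, $(0,1,0)$, $(1,-2,\pm\frac12)$ and $(-2,1,\pm\frac12)$. It is not monotypic, since $\{1,2\}$ is primitive and the first two facets do not meet. We have $\lambda(\Theta_0)=0.8$. The state constraint set is thus itself contractive, which makes it the natural choice of template.

Without excitation, the margin is $\bar w_\star=(1,1,6,6,2)$. Writing the terminal offset as $(b_1,\dots,b_5)$, the terminal conditions are $b_1,b_2\ge1$, $b_5\ge2$, $b\le r\mathbf 1$, and the following.

| Parameter set | Row 3 | Row 4 | Least $(b_3,b_4)$ |
|---|---|---|---|
| $[0,1]$ | $b_3\ge6+0.4\max(b_1,b_2)$ | $b_4\ge6+0.4(\max(b_1,b_2)+b_5)$ | $(6.4,\ 7.2)$ |
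| $\{1/2\}$ | $b_3\ge6+0.1(b_3+b_4)$ | $b_4\ge6+0.2\,b_5$ | $(332/45,\ 6.4)$ |

Note that $7.3<332/45<7.4$.

**Loss of feasibility.** For $r=7.3$, the problem with full uncertainty is feasible. The oracle's problem is infeasible at every state, and so is every problem whose parameter set is close enough to $\{1/2\}$. To include the excitation, scale $B$ down and enlarge the input bound. Neither change affects the table.

**An uninformed controller that beats the oracle.** Let $r=7.4$, so that both problems are feasible. Take $N=1$, the stage cost $(3[x]_1-3[x]_2-4[x]_3)^2$, and the Lyapunov terminal cost of STT-MPC. Compare the oracle with a controller that keeps $\Theta_0$ forever, injects no excitation, and uses the midpoint of $\Theta_0$ as its nominal model.

Put $a_t=([x_t]_1+[x_t]_2)/20$. Under either controller, $a_t=([w_{t-1}]_1+[w_{t-1}]_2)/20$ for $t\ge1$, so $|a_t|<0.075$. The nominal successor $a_te_3+Bv$ lies in the kernel of $A(\theta^\star)$. Both controllers therefore minimize $4(v-2a_t)^2$, which is also the expected next stage cost up to a constant.

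The uninformed controller always applies $v=2a_t$. Indeed, by induction, $|[x_t]_1|,|[x_t]_2|\le1.15$, and the offsets $\alpha_0=Tx_t$ and $\alpha_1=(1.15,1.15,7.3,7.3,2)$ are feasible.

For the oracle, row 3 and $b_3\le7.4$ force $b_4\le6.6$. Row 4 of (2) at $k=0$ then gives $v\ge-0.15-a_t$. This excludes $v=2a_t$ whenever $a_t<-0.05$, an event of positive probability. Over $\mathcal T\ge2$ steps, the expected regret of the controller that never learns is thus at most
$$
-4(\mathcal T-2)\,\mathbb E\big[(-0.15-3a_1)_+^2\big],
$$
which decreases linearly in $\mathcal T$.

## 6. Conclusions

With the multipliers of STT-MPC, shrinking the parameter set is harmless for all systems exactly when the template is monotypic. For any other simple template, correct information can empty the feasible set. Restoring monotonicity with one multiplier matrix per vertex costs a factor of order $\sqrt d$ in the worst case for symmetric templates, and an unbounded factor in general. Letting each facet choose its own homothetic cover restores monotonicity without this loss and recovers the oracle's plans as the uncertainty vanishes.

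Our guarantees for the lifted formulation concern feasible sets and constraint satisfaction. A regret bound for it would also require an analysis of how differences between inputs propagate in closed loop, which we have not carried out.

## References

Bacic, M., Cannon, M., Lee, Y. I., and Kouvaritakis, B. General interpolation in MPC and its advantages. *IEEE Transactions on Automatic Control*, 48(6), 2003.

Balas, E. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6(3), 1985.

Dey, A. and Bhasin, S. Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

Fleming, J., Kouvaritakis, B., and Cannon, M. Robust tube MPC for linear systems with multiplicative uncertainty. *IEEE Transactions on Automatic Control*, 60(4), 2015.

Hutchinson, S., Jiang, N., and Alizadeh, M. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.

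Kadec, M. I. and Snobar, M. G. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10, 1971.

Köhler, J., Andina, E., Soloperto, R., Müller, M. A., and Allgöwer, F. Linear robust adaptive model predictive control: Computational complexity and conservatism. arXiv:1909.01813, 2019.

Kouvaritakis, B. and Cannon, M. *Model Predictive Control: Classical, Robust and Stochastic*. Springer, 2016.

Li, Y., Das, S., Shamma, J., and Li, N. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.

Lorenzen, M., Cannon, M., and Allgöwer, F. Robust MPC with recursive model update. *Automatica*, 103, 2019.

Lu, X. and Cannon, M. Robust adaptive tube model predictive control. In *American Control Conference*, 2019.

Lu, X., Cannon, M., and Koksal-Rivet, D. Robust adaptive model predictive control: Performance and parameter estimation. *International Journal of Robust and Nonlinear Control*, 31(18), 2021.

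McMullen, P., Schneider, R., and Shephard, G. C. Monotypic polytopes and their intersection properties. *Geometriae Dedicata*, 3, 1974.

Schiffer, B. and Janson, L. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657, 2025.

Tranos, D. and Proutiere, A. Sub-linear regret in adaptive model predictive control. arXiv:2310.04842, 2023.

Tranos, D., Russo, A., and Proutiere, A. Self-tuning tube-based model predictive control. In *American Control Conference*, 2023.

Villanueva, M. E., Müller, M. A., and Houska, B. Configuration-constrained tube MPC. *Automatica*, 163, 2024.
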